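# Sharp Truncation Errors of Alternating Differentiation for Optimization Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating Differentiation (Alt-Diff) computes the Jacobian of a convex optimization layer by differentiating ADMM step by step. Its early truncation rests on a theorem of Sun et al., which bounds the Jacobian error by a constant times the solution error $e_k$. We show that this bound can fail at every parameter, whatever the constant, and we determine the bounds that replace it. For almost every parameter at which the activation pattern settles and the iterates converge linearly, the Jacobian error is at most $e_k^{1-1/r}$ up to logarithms when the data have $r$ derivatives. For analytic data it is at most $e_k\log^{2+\varepsilon}(1/e_k)$. Both exponents are optimal. For quadratic or strongly convex objectives and $r\ge3$, we also obtain the optimal bound $O(k(e_k+e_{k-1}))$. None of these results requires a contraction, independent active constraints or a unique solution.

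## 1 Introduction

An optimization layer maps a parameter $\theta$ to a solution $x^\star$ of a convex program [2, 3]. Training through it requires the Jacobian $J^\star=\partial x^\star/\partial\theta$. One can obtain $J^\star$ by solving the linearized Karush–Kuhn–Tucker (KKT) system, or approximate it by differentiating a solver. Alt-Diff, introduced by Sun, Shi, Wang, Tuan, Poor and Tao [1], takes the second route. It produces ADMM iterates $x_k$ together with their Jacobians $J_k$.

To stop such a method, one needs to know what the accuracy of $x_k$ says about the accuracy of $J_k$. Write
$$e_k=\|x_k-x^\star\|,\qquad E_k=\|J_k-J^\star\|.$$
Theorem 4.1 of [1] asserts, under Lipschitz and boundedness conditions on second derivatives, that
$$E_k\le C_1e_k. \tag{1}$$
Its proof treats the mixed derivative of the augmented Lagrangian as a function of $x_k$ alone. That term also contains the slack and dual iterates and their Jacobians, and (1) is false in general (Section 5). The general theory of unrolled differentiation does not supply a replacement. It compares $E_k$ with a worst-case rate, and the actual error $e_k$ may be far below that rate.

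In this paper we find the optimal comparison between the two errors. We make three contributions.

- **Bounds from the last iterate.** We prove $E_k\le e_k^{1-1/r-o(1)}$ for data of smoothness $r$, and $E_k\le e_k\log^{2+\varepsilon}(1/e_k)$ for analytic data. Lipschitz second derivatives, as in [1], give the exponent $1/2$. The quadratic, sparsemax and softmax layers of [1] are analytic.
- **A bound from two iterates.** We prove $E_k=O(k(e_k+e_{k-1}))$ for $r\ge3$. It follows from a theorem on arbitrary smooth iterations with no spectral hypothesis: almost everywhere, linear convergence of the iterates forces the derivatives to converge with a loss of at most one factor $k$.
- **Matching examples.** The exponent $1-1/r$, the logarithmic exponent $2$ and the factor $k$ are all optimal. Our bounds hold outside a null set of parameters, and this exception cannot be removed.

## 2 Related work

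**Differentiating optimality conditions.** OptNet [2] and CvxpyLayer [3] solve a linear system at the computed solution. For smooth, strongly convex, unconstrained problems, this gives a gradient error of the order of the solver's tolerance [4]. Alt-Diff never solves that system, so the argument does not apply to it.

**Unrolling smooth iterations.** Gilbert [5] proved that derivatives converge when the iteration has spectral radius below one. For a $q$-contraction, the bound $O(kq^k)$ appears in Grazzi et al. [6] and in Mehmood, Knoll and Ochs [7]. Scieur et al. [8] analyze quadratic objectives, and Pauwels and Vaiter [9] handle the eigenvalue one in the Sinkhorn algorithm. Closest to our two-iterate bound is the work of Griewank and Kressner [10]. They found that, for contractive iterations in generic position, the ratio of the two errors grows like $k$. We prove that this is the worst behavior almost everywhere in every sufficiently smooth family, contractive or not, and whichever modes the initialization excites.

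**Unrolling nonsmooth iterations.** Bolte, Pauwels and Vaiter [11] treat nonsmooth $q$-contractions, including instances of ADMM. They obtain convergence almost everywhere, at rate $(\sqrt q+\varepsilon)^k$ for piecewise smooth maps. Mehmood and Ochs [12] treat forward–backward splitting under nondegeneracy. These results give rates, rather than bounds in terms of $e_k$.

**Tools from analysis.** We use the Lyapunov–Perron construction and classical asymptotics of difference equations [13]. For finite smoothness we use polynomial approximation in the manner of Yomdin [14]; the exponent $1-1/r$ is familiar from Glaeser-type inequalities [15]. For analytic data we use a real-line form of the lemma on the logarithmic derivative.

## 3 Preliminary: Optimization layers and Alt-Diff

Let $\Theta\subset\mathbb R^d$ be open, and let $f(\cdot;\theta)$ be convex on an open convex set $\mathcal X\subset\mathbb R^n$. The layer solves
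$$\min_x f(x;\theta)\quad\text{s.t.}\quad A(\theta)x=b(\theta),\quad G(\theta)x\le h(\theta). \tag{2}$$
Put $B=\binom AG\in\mathbb R^{m\times n}$ and $c=\binom bh$. For a fixed $\rho>0$, define
$$X(w,\theta)=\arg\min_x\ f(x;\theta)+\tfrac\rho2\|Bx-c+w\|^2 .$$
Starting from a fixed $(s_0,\lambda_0,\nu_0)$, the forward pass of [1] is
$$\begin{aligned}
x_{k+1}&=X\big((\lambda_k/\rho,\ \nu_k/\rho+s_k),\theta\big),\\
s_{k+1}&=\operatorname{ReLU}\big(-\nu_k/\rho-Gx_{k+1}+h\big),\\
\lambda_{k+1}&=\lambda_k+\rho(Ax_{k+1}-b),\\
\nu_{k+1}&=\nu_k+\rho(Gx_{k+1}+s_{k+1}-h).
\end{aligned}\tag{3}$$
Alt-Diff obtains $J_k$ by applying the chain rule to (3), with $\operatorname{ReLU}'(0)$ fixed as $0$ or as $1$.

**Assumption A** *(Well-posed primal step).* The minimizer $X(w,\theta)$ exists in $\mathcal X$ for all $(w,\theta)$, and $H=\nabla_x^2f+\rho B^TB$ is positive definite everywhere.

**Assumption B** *(Smoothness $r$).* For an integer $r\ge2$, the data $\nabla_xf$, $B$, $c$ are $C^{r-1,1}$ in $(x,\theta)$. That is, their derivatives of order $r-1$ are locally Lipschitz.

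The case $r=2$ is the Lipschitz condition of [1], taken locally and jointly in $(x,\theta)$. By the Implicit Function Theorem, $X$ is $C^{r-1,1}$, and it is analytic if the data are.

If (2) has a KKT point, then (3) converges to one [16]. We write $x^\star(\theta)=\lim x_k(\theta)$. By $J^\star$ we mean the approximate derivative of $x^\star$, that is, its derivative along a set of density one. It equals the ordinary Jacobian whenever that exists. In particular, it is the Jacobian given by KKT differentiation whenever the KKT Jacobian is invertible.

## 4 Truncation errors of Alt-Diff

Section 4.1 rewrites (3) as a fixed-point iteration and describes the parameters we cover. Section 4.2 states the error bounds. Assumptions A and B are in force for all statements about Alt-Diff.

### 4.1 Alt-Diff as a fixed-point iteration

Set $z_k=(\lambda_k/\rho,\ \nu_k/\rho-s_k)$. For $k\ge1$, the slack $s_k$ is the ReLU of minus the inequality block of $z_k$. The *pattern* $\Pi_k$ is the diagonal matrix with entry $0$ on the rows where this ReLU has derivative $1$, and entry $1$ on all other rows. Then (3) becomes
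$$x_{k+1}=X((2\Pi_k-I)z_k,\theta),\qquad z_{k+1}=T_{\Pi_k}(z_k,\theta), \tag{4}$$
where $T_\Pi(z,\theta)=\Pi z+BX((2\Pi-I)z,\theta)-c$. The matrix $W=\rho BH^{-1}B^T$ satisfies $0\preceq W\preceq I$, and
$$\partial_zT_\Pi=\tfrac12\big(I+(I-2W)(2\Pi-I)\big),\qquad\text{so}\qquad \|\partial_zT_\Pi\|\le1. \tag{5}$$
Write $v_k=z_{k+1}-z_k$ and $\beta(\theta)=\limsup_k\|v_k\|^{1/k}$.

**Definition 4.1** *(Settled parameters).* The set $\Theta_0$ consists of the parameters for which $\Pi_k$ is eventually constant and $\beta(\theta)<1$. The subset $\Theta_1\subset\Theta_0$ consists of those for which $\beta(\theta)>0$ or $v_k$ is eventually zero.

**Lemma 4.2** *(Sufficient conditions).* Suppose that (2) has a KKT point at $\theta$.

1. If the limit of (3) is strictly complementary, then $\Pi_k$ is eventually constant.
2. If the KKT Jacobian is invertible at the limit, then $\theta\in\Theta_0$.
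3. Suppose that $\Pi_k$ is eventually constant. If $f(\cdot;\theta)$ is quadratic or linear, or if $\nabla^2_xf(x^\star;\theta)\succ0$, then $\theta\in\Theta_1$.

The proof is in Appendix A. Part 2 covers every parameter at which the KKT differentiation in [1] is valid. Part 3 also allows dependent active constraints and, for quadratic objectives, multiple solutions.

### 4.2 Accuracy of truncated Alt-Diff

Our first theorem replaces (1). Its right-hand sides are read as $0$ when $e_k=0$.

**Theorem 4.3** *(Jacobian error from the last iterate).* For almost every $\theta\in\Theta_0$, the Jacobian $J^\star$ exists and $J_k\to J^\star$. Moreover:

1. There is $N$, depending only on $r$, such that for almost every $\theta\in\Theta_0$ and all large $k$,
$$E_k\le e_k^{1-1/r}\log^N(1/e_k).$$
2. Suppose that the data are analytic, and let $\psi>0$ satisfy $\sum_k1/\psi(k)<\infty$. Then for almost every $\theta\in\Theta_0$ and all large $k$,
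$$E_k\le\psi(k)\,e_k\log(1/e_k).$$
In particular, for each $\varepsilon>0$, eventually $E_k\le e_k\log^{2+\varepsilon}(1/e_k)$.

A single iterate can pass very close to $x^\star$ while the dual variables are still inaccurate. Two consecutive iterates control the whole residual, and so give a better bound.

**Theorem 4.4** *(Jacobian error from two iterates).* For almost every $\theta\in\Theta_1$, there is $C=C(\theta)$ such that for all large $k$,
$$E_k\le Ck^\kappa\|z_k-z_{k-1}\|\le C\|B\|\,k^\kappa(e_k+e_{k-1}).$$
Here $\kappa=1$ if $r\ge3$. If $r=2$, then $\kappa\le m$ is the size of the largest Jordan block of $\partial_zT_\Pi$ at the limit.

The first inequality comes from the following result, which is not specific to ADMM. Its fixed points need not be isolated or even stable.

**Theorem 4.5** *(Derivatives of linearly convergent iterations).* Let $T:\mathbb R^m\times\Theta\to\mathbb R^m$ and $z_0:\Theta\to\mathbb R^m$ be arbitrary $C^{1,1}$ maps. Let $z_{k+1}=T(z_k,\theta)$, and define $v_k$ and $\beta$ as above.

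For almost every $\theta$ with $\beta(\theta)<1$, the Jacobians $Z_k=\partial z_k/\partial\theta$ converge to the approximate derivative $Z^\star$ of $z^\star=\lim z_k$. For almost every such $\theta$ at which $\beta(\theta)>0$ or $v_k$ is eventually zero,
$$\|z_k-z^\star\|=O(\|v_k\|),\qquad \|Z_k-Z^\star\|=O(k^\kappa\|v_k\|).$$
Here $\kappa=1$ if $T$ is $C^{2,1}$. Otherwise $\kappa$ is the size of the largest Jordan block of $\partial_zT(z^\star,\theta)$.

Theorems 4.5, 4.4 and 4.3 are proved in Appendices B, C and D, respectively. The bounds carry over to a loss $\mathcal R(\theta;x)$ with locally Lipschitz gradient. Let
$$\Gamma_k=\nabla_\theta\mathcal R(\theta;x_k)+J_k^T\nabla_x\mathcal R(\theta;x_k),$$
and define $\Gamma^\star$ in the same way from $(x^\star,J^\star)$.

**Corollary 4.6** *(Error in the gradient of the loss).* Up to a factor depending on $\theta$, the bounds of Theorems 4.3 and 4.4 also hold for $\|\Gamma_k-\Gamma^\star\|$. If Alt-Diff stops at the first $k\ge2$ with $\|z_k-z_{k-1}\|\le\epsilon$, then for almost every $\theta\in\Theta_1$,
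$$\|\Gamma_k-\Gamma^\star\|=O\big(\epsilon\log^\kappa(1/\epsilon)\big)\qquad(\epsilon\to0).$$

The proof is in Appendix C.

## 5 Results on explicit layers

We test the theorems on layers whose iterates can be computed exactly. All have $n=d=\rho=1$, zero initialization and an invertible KKT Jacobian at every parameter. The proofs are in Appendix E.

First, exceptional parameters are unavoidable. Minimizing $x^2/2$ subject to $x=\theta$ gives $x_k=(1-2^{-k})\theta$. At $\theta=0$ we have $e_k=0$ for all $k$, while $E_k=2^{-k}$.

### 5.1 An analytic layer

**Proposition 5.1** *(Optimality of the logarithmic factors).* For $\theta\in(0,\pi/2)$, take $f=0$ with constraints $x\sin\theta=0$ and $x\cos\theta\le1$.

1. For every $\theta$, $\displaystyle\limsup_k\frac{E_k}{k(e_k+e_{k-1})}>0$.
2. Let $\psi>0$ be nondecreasing with $\sum_k1/\psi(k)=\infty$. For almost every $\theta$,
$$\limsup_k\frac{E_k}{\psi(k)e_k\log(1/e_k)}=\infty,\qquad \limsup_k\frac{E_k}{e_k\log^2(1/e_k)}=\infty .$$

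Here the augmented Lagrangian has Hessian $1$, and its mixed derivative does not depend on $x$. Yet (1) fails at every parameter, for every constant. Part 2 shows that the summability condition in Theorem 4.3 is exact among nondecreasing $\psi$.

### 5.2 Layers of finite smoothness

**Proposition 5.2** *(Optimality of the exponent).* Take the constraints $x=0$ and $x\le1$. For every $r\ge2$ there is a strongly convex $f$, whose gradient has bounded continuous derivatives of orders $1$ to $r$ in $(x,\theta)$, such that for almost every $\theta$,
$$\limsup_kE_k/e_k^\alpha=\infty\qquad\text{for all }\alpha>1-1/r.$$
There is also a strongly convex $C^\infty$ objective such that, for almost every $\theta$, $\limsup_kE_k/(e_k\log^N(1/e_k))=\infty$ for all $N$.

## 6 Conclusion

We have determined how the Jacobian error of truncated Alt-Diff compares with its solution error. From one iterate, the optimal exponent is $1-1/r$, and analytic layers lose essentially two logarithms. From two iterates, or from the computable residual $\|z_k-z_{k-1}\|$, one logarithm suffices when $r\ge3$.

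Our bounds are asymptotic, and their constants and starting indices depend on $\theta$. They do not cover sublinear convergence or patterns that change forever. We do not claim that the power $N$, or the value of $\kappa$ for $r=2$, is optimal.

# Appendix

For a function $\varphi$ on a measurable set $S\subset\mathbb R^d$, write $\|\varphi\|_L=\sup\|\varphi\|+\operatorname{Lip}\varphi$. This norm is complete and submultiplicative. We use a standard consequence of Lipschitz extension and the theorems of Rademacher and Lebesgue.

**Fact L.** A Lipschitz function $\varphi$ on $S$ has a unique derivative relative to $S$ at almost every point of $S$. This derivative has norm at most $\operatorname{Lip}\varphi$ and obeys the usual calculus rules. It agrees with the derivative of any extension that is differentiable at the point, and it vanishes almost everywhere on $\{\varphi=0\}$.

## A Settled parameters

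Suppose that $\Pi_k=\Pi$ for large $k$ and $z_k\to z^\star$. By (4),
$$z_{k+1}-z^\star=\Pi(z_k-z^\star)+B(x_{k+1}-x^\star).$$
The same identity one step earlier gives $(I-\Pi)(z_k-z^\star)=(I-\Pi)B(x_k-x^\star)$. Hence, for large $k$,
$$v_k=B(x_{k+1}-x^\star)-(I-\Pi)B(x_k-x^\star). \tag{6}$$

*Proof of Lemma 4.2.* Strict complementarity says that no inequality coordinate of $z^\star$ is zero. This proves part 1.

Now let the pattern be eventually $\Pi$, and put $M=\partial_zT_\Pi(z^\star,\theta)$. Then $v_{k+1}=Mv_k+o(\|v_k\|)$. By (5), $\|2M-I\|\le1$, so
$$\|Mu\|^2+\|u-Mu\|^2\le\|u\|^2. \tag{7}$$
Given $u$, put $\xi=-\rho H^{-1}B^T(2\Pi-I)u$, so that $Mu=\Pi u+B\xi$. The definition of $H$ gives
$$\begin{aligned}
Mu=u&\ \Longrightarrow\ B\xi=(I-\Pi)u,\quad \nabla_x^2f\,\xi=-\rho B^T\Pi u,\\
Mu=0&\ \Longrightarrow\ B\xi=-\Pi u,\quad \nabla_x^2f\,\xi=\rho B^T(I-\Pi)u.
\end{aligned}\tag{8}$$

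For part 2, the KKT map is $(\nabla_xf+A^T\lambda+G^T\nu,\ Ax-b,\ \operatorname{diag}(\nu)(Gx-h))$. Invertibility of its Jacobian forces strict complementarity, since otherwise a row vanishes. If $Mu=u$, then (8) puts $(\xi,\rho\Pi u)$ in the kernel of that Jacobian, and so $u=0$. By (7), $\|M\|<1$, and hence $\beta<1$.

For part 3, first let $f$ be quadratic or linear. Then $v_{k+1}=Mv_k$ for large $k$, and $v_k\to0$. By the Jordan form, either $v_k$ is eventually zero or $0<\beta<1$.

Finally, let $\nabla_x^2f(x^\star;\theta)\succ0$. Both cases of (8) give $\xi^T\nabla_x^2f\,\xi=0$. Thus $\xi=0$, and $u$ is orthogonal to $\mathcal V=\operatorname{ran}(\Pi B)+\operatorname{ran}((I-\Pi)B)$. By (7), $0<\|Mu\|<1$ on the compact unit sphere of $\mathcal V$. Since $v_k\in\mathcal V$ for large $k$ by (6), the same alternative follows. ∎

## B Derivatives of linearly convergent iterations

This appendix works in the setting of Theorem 4.5.

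### B.1 Uniform estimates on countably many pieces

The set $\{\beta<1\}$ may have empty interior. We therefore extend its orbits to sequences that converge uniformly on open sets.

**Lemma B.1.** The set $\{\beta<1\}$ is a countable union of Borel sets $S$ with the following property. There are $\gamma\in(0,1)$, an integer $k_0$, an open cube $O\supset S$ with closure in $\Theta$, and Lipschitz maps $\tilde z_k:O\to\mathbb R^m$ for $k\ge k_0$, such that
$$\tilde z_k=z_k\ \text{ on }S,\qquad \|\tilde z_{k+1}-\tilde z_k\|_L\le C\gamma^k\ \text{ on }O.$$
If $T$ and $z_0$ are analytic, the $\tilde z_k$ extend holomorphically to one complex neighborhood of $O$ and converge uniformly there.

*Proof.* Fix a rational $\gamma\in(0,1)$. Let $T(\bar z,\bar\theta)=\bar z$, and suppose that $\bar M=\partial_zT(\bar z,\bar\theta)$ has no eigenvalue of modulus $\gamma$. Let $Q$ be its spectral projector for the eigenvalues of modulus below $\gamma$. Let $\ell_\gamma$ be the space of sequences $u$ with finite norm $\sup_j\gamma^{-j}\|u_j\|$.

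For $q\in\operatorname{ran}Q$ and $g\in\ell_\gamma$, the system $Qu_0=q$, $u_{j+1}=\bar Mu_j+g_j$ has exactly one solution in $\ell_\gamma$, namely
$$\mathcal S(q,g)_j=\bar M^jq+\sum_{i<j}\bar M^{j-1-i}Qg_i-\sum_{i\ge j}\bar M^{j-1-i}(I-Q)g_i.$$
Negative powers are taken on $\operatorname{ran}(I-Q)$. The linear map $\mathcal S$ is bounded.

Given $(u,z,\theta)$, put $w_j=z+\sum_{i<j}u_i$ and
$$\mathcal N_j(u,z,\theta)=T(w_j+u_j,\theta)-T(w_j,\theta)-\bar Mu_j=\Big(\int_0^1\partial_zT(w_j+tu_j,\theta)\,dt-\bar M\Big)u_j.$$
Restrict to $\|u\|\le\epsilon$ and to $(z,\theta)$ within $\epsilon$ of $(\bar z,\bar\theta)$. The matrix in parentheses is $O(\epsilon)$ and is Lipschitz in $(u,z,\theta)$, uniformly in $j$. Thus $\mathcal N$ is $O(\epsilon)$-Lipschitz into $\ell_\gamma$, and it vanishes at $u=0$.

For small $\epsilon$, and for $(z,\theta)$ in a smaller open neighborhood $\mathcal U$, the map
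$$u\mapsto\mathcal S\big(Q(T(z,\theta)-z),\ \mathcal N(u,z,\theta)\big)$$
is therefore a uniform contraction of the closed $\epsilon$-ball. Its fixed point $V(z,\theta)\in\ell_\gamma$ is Lipschitz in $(z,\theta)$. If $T$ is analytic, the same contraction works over $\mathbb C$, and each $V_j$ is a uniform limit of holomorphic maps. For each $\gamma$, countably many neighborhoods $\mathcal U$ cover all the fixed points considered.

Now let $\beta(\theta)<1$. Choose a rational $\gamma\in(\beta(\theta),1)$ that is not the modulus of an eigenvalue of $\partial_zT(z^\star,\theta)$. Then $(z^\star,\theta)$ lies in one of the chosen $\mathcal U$. For large $k_0$, we have $(z_{k_0},\theta)\in\mathcal U$, and $(v_{k_0+j})_j$ lies in the $\epsilon$-ball. This sequence solves the fixed-point equation, so it equals $V(z_{k_0},\theta)$.

On a small rational cube $O\ni\theta$, define
$$\tilde z_{k_0+j}(\theta')=z_{k_0}(\theta')+\sum_{i<j}V_i(z_{k_0}(\theta'),\theta').$$
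Let $S$ be the subset of $O$ where $\tilde z_k=z_k$ for all $k\ge k_0$. It contains $\theta$, and there are only countably many choices of $(\gamma,\mathcal U,k_0,O)$. ∎

### B.2 Proof of Theorem 4.5

We work on one piece $S$, which we may split further into countably many measurable pieces. By Lemma B.1, $z^\star$ is Lipschitz on $S$ and
$$\|z_k-z^\star\|_L\le C\gamma^k. \tag{9}$$
Fact L gives $\|Z_k-Z^\star\|\le C\gamma^k$ almost everywhere. It also gives $Z_k=Z^\star$ almost everywhere on $\{z_k=z^\star\}$, which settles the case where $v_k$ is eventually zero. Assume from now on that $\beta>0$ on $S$.

**Step 1: Jordan coordinates.** We have $v_{k+1}=M_kv_k$, where $M_k=\int_0^1\partial_zT(z_k+tv_k,\theta)\,dt$. The limit $M=\partial_zT(z^\star,\theta)$ is Lipschitz on $S$.

A complex Jordan basis, its inverse and the eigenvalues can be chosen as semialgebraic functions of a matrix. Such functions are $C^1$ on each cell of a finite decomposition [17, Chapters 6–7], and hence Lipschitz on each of countably many compact sets. After splitting $S$, we may therefore assume
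$$U^{-1}MU=\Lambda=\operatorname{diag}(\Lambda_i),\qquad \Lambda_i=\mu_iI+N_i.$$
Here the $N_i$ are constant nilpotent Jordan blocks, and $U$, $U^{-1}$, $\mu_i$ are bounded and Lipschitz. With $y_k=U^{-1}v_k$ and $R_k=U^{-1}(M_k-M)U$,
$$y_{k+1}=\Lambda y_k+R_ky_k,\qquad \sup\|R_k\|\le C\gamma^k,\qquad \operatorname{Lip}R_k\le C. \tag{10}$$
If $T$ is $C^{2,1}$, then $M_k-M$ is an integral of the Lipschitz function $\partial_z^2T$ against $z_k+tv_k-z^\star$. In that case (9) gives
$$\|R_k\|_L\le C\gamma^k. \tag{11}$$

We use two facts about a single block $\eta_{k+1}=\Lambda_i\eta_k+g_k$ with $g_k=O(\sigma^k)$.

- **(F)** If $\sup|\mu_i|<\sigma$, then $\eta_k=O(\sigma^k)$.
- **(G)** If $\inf|\mu_i|>\sigma$, then $\eta_k=\Lambda_i^ka_i+O(\sigma^k)$, where $a_i=\eta_0+\sum_j\Lambda_i^{-j-1}g_j$.

Both follow by variation of constants. They hold pointwise and also in $\|\cdot\|_L$, because the binomial formula gives $\limsup_k\|\Lambda_i^{\pm k}\|_L^{1/k}\le\sup|\mu_i^{\pm1}|$.

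**Step 2: the size of the iterates.** Fix $\theta$. Choose $\sigma\in(\gamma\beta,\beta)$ with no $|\mu_i|$ in $[\sigma,\beta)$. By (10), (F) and (G),
$$y_k=\Lambda^ka+O(\sigma^k),$$
where $a$ is supported on the blocks with $|\mu_i|\ge\beta$. The definition of $\beta$ forces $a$ to be nonzero and supported on blocks with $|\mu_i|=\beta$. Hence, for some integer $p\ge0$,
$$\|v_k\|\asymp\|\Lambda^ka\|\asymp k^p\beta^k. \tag{12}$$

**Step 3: the rate in the Lipschitz norm.** Split $S$ again so that each piece has constants $\tau>1$ and $\beta_0>0$ with these properties:

- $\gamma\tau^4<1$ and $\beta_0\le\beta\le\tau\beta_0$;
- $\sup|\mu_i|\le\tau\inf|\mu_i|$ for every $i$;
- each $|\mu_i|$ is identically $\beta$, or everywhere at most $\beta_0/\tau^2$, or everywhere at least $\tau^4\beta_0$;
- $\sup\|y_k\|\le C(\tau^2\beta_0)^k$.

To arrange this, choose for each $\theta$ a rational $\tau$ close to one. Then sort the parameters by $\tau$, by the set $\{0\}$ or $[\tau^j,\tau^{j+1})$ containing each $|\mu_i|$, by the indices with $|\mu_i|=\beta$, and by an integer $C$.

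Let $\ell=\limsup_k\|y_k\|_L^{1/k}$, which is finite by (9). By (10),
$$\limsup_k\|R_ky_k\|_L^{1/k}\le\sigma_0:=\max(\gamma\ell,\tau^2\beta_0).$$
If $\inf|\mu_i|>\sigma_0$, apply (G) in the Lipschitz norm. Step 2 gives $a_i=0$, so this block has exponential rate at most $\sigma_0$. Otherwise $\sup|\mu_i|\le\tau\sigma_0$, and (F) gives rate at most $\tau\sigma_0$. Thus $\ell\le\tau\sigma_0$. Since $\gamma\tau<1$,
$$\ell\le\tau^3\beta_0. \tag{13}$$

**Step 4: $C^{1,1}$ maps.** Let a prime denote a partial derivative given by Fact L. By (13), $\limsup_k\|y_k'\|^{1/k}\le\tau^3\beta_0$. Differentiate (10) and use (12) and $\gamma\tau^3\beta_0<\beta$. At almost every $\theta$,
$$y_{k+1}'=\Lambda y_k'+g_k,\qquad g_k=\Lambda'y_k+R_k'y_k+R_ky_k'=O(k^p\beta^k).$$
On blocks with $|\mu_i|\le\beta$, forward summation gives $O(k^{p+\kappa}\beta^k)$, where $\kappa$ is the largest block size. On the other blocks, $|\mu_i|\ge\tau^4\beta_0$, so $\Lambda^{-k}y_k'\to0$ there. On those blocks,
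$$y_k'=-\sum_{j\ge k}\Lambda^{k-1-j}g_j=O(k^p\beta^k).$$
Altogether, $y_k'=O(k^{p+\kappa}\beta^k)$.

**Step 5: $C^{2,1}$ maps.** By (11) and (13), $\|R_ky_k\|_L=O(\sigma^k)$ for $\sigma=\beta_0/\tau$. Facts (F) and (G) show that $a$ is Lipschitz and that $\|y_k-\Lambda^ka\|_L=O(\sigma^k)$. Since $\Lambda'$ is scalar on each block, almost everywhere
$$y_k'=k\Lambda'\Lambda^{k-1}a+\Lambda^ka'+O(\sigma^k).$$
The first term is $O(k^{p+1}\beta^k)$. By Fact L, at almost every $\theta$ each vanishing coordinate of $a$ has zero derivative. So the support of $a'$ lies in that of $a$.

In a Jordan basis, the order of growth of $\Lambda^ka$ is the largest order attained by a basis vector in the support of $a$. Hence $\Lambda^ka'=O(k^p\beta^k)$, and $y_k'=O(k^{p+1}\beta^k)$.

In both cases $v_k'=U'y_k+Uy_k'=O(k^{p+\kappa}\beta^k)$. Summing $v_j$ and $v_j'$ over $j\ge k$ and comparing with (12) proves the theorem. ∎

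## C The two-iterate bound and the loss

There are countably many eventually constant sequences of patterns. Fix one, and run (4) with these prescribed patterns at every $\theta\in\Theta$. The resulting iterates are as smooth as the data. At parameters whose actual patterns are the prescribed ones, these iterates and their derivatives are exactly those computed by Alt-Diff. Once the pattern is constant, Appendix B applies with $T=T_\Pi$.

Thus $\Theta_0$ is covered by countably many pieces $S$, each with a single sequence of patterns, on which (9) holds. On such a piece $x^\star=X((2\Pi-I)z^\star,\theta)$ is Lipschitz, so $J^\star$ exists almost everywhere. Since $X$ is $C^{1,1}$, the chain rule gives, for large $k$,
$$e_k+E_k\le C\big(\|z_{k-1}-z^\star\|+\|Z_{k-1}-Z^\star\|\big)\le C'\gamma^k \tag{14}$$
almost everywhere on $S$, with uniform constants. Also, by Fact L, for every $k$,
$$E_k=0\quad\text{almost everywhere on }\Theta_0\cap\{e_k=0\}. \tag{15}$$

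*Proof of Theorem 4.4.* The first inequality of (14) and Theorem 4.5 give
$$e_k+E_k=O(k^\kappa\|v_{k-1}\|). \tag{16}$$
By (6), $\|v_{k-1}\|\le\|B\|(e_k+e_{k-1})$. ∎

*Proof of Corollary 4.6.* Since $\nabla\mathcal R$ is locally Lipschitz, $\|\Gamma_k-\Gamma^\star\|=O(e_k+E_k)$. Together with Theorem 4.3 and (16), this gives the first claim.

If no $v_k$ with $k\ge1$ vanishes, the stopping index tends to infinity as $\epsilon\to0$. It is $O(\log(1/\epsilon))$ because $\beta<1$, so (16) applies. Otherwise, for small $\epsilon$ the method stops with $z_{k-1}=z^\star$ and $x_k=x^\star$, and (15) applies. ∎

## D The bounds from the last iterate

We prove Theorem 4.3 on a piece $S$ from Appendix C, using the iterates with prescribed patterns. Convergence follows from (14), and (15) covers $e_k=0$.

### D.1 Finite smoothness

For a large integer $l$, put $\epsilon=2^{-l}$ and $\Delta=\epsilon^{1/r}$. By (14), there is $K=O(l)$ such that $e_j+E_j\le\epsilon/2$ for all $j\ge K$, almost everywhere on $S$.

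Let $\mathcal I$ be a segment of length $\Delta$ that is parallel to a coordinate axis and meets $S$. The iterates are uniformly bounded on $S$. By (5) and induction, $z_j$ varies by at most $Cj\Delta$ along $\mathcal I$. For large $l$, the points $(z_j,\theta)$ with $j\le K$ and $\theta\in\mathcal I$ therefore lie in a fixed compact set.

Along $\mathcal I$, the chain rule gives
$$z_{j+1}^{(i)}=\partial_zT_{\Pi_j}\,z_j^{(i)}+P_i\qquad(1\le i\le r-1).$$
Here $P_i$ is a polynomial in the lower derivatives of $z_j$, whose coefficients are derivatives of $T_{\Pi_j}$ of order at most $i$. Since $\|\partial_zT_{\Pi_j}\|\le1$, induction on $i$ bounds $z_j^{(i)}$ and its Lipschitz constant by polynomials in $j$. Their degrees depend only on $r$.

Let $g$ be a coordinate of $x_k-x_K$ with $k\le K$. For large $l$ we obtain $\operatorname{Lip}g^{(r-1)}\le l^{N_0}$ on $\mathcal I$, where $N_0=N_0(r)$. The Taylor polynomial $P$ of $g$ of degree $r-1$ then satisfies
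$$|g-P|\le l^{N_0}\epsilon,\qquad |g'-P'|\le l^{N_0}\epsilon/\Delta.$$
Call a point *bad* if $|g|\le2\epsilon$ and $|g'|\ge2l^{N_0+3}\epsilon/\Delta$. At a bad point, $|P|\le3l^{N_0}\epsilon$ and $|P'|\ge l^{N_0+3}\epsilon/\Delta$. As $P$ has at most $r$ intervals of monotonicity, the bad points of $\mathcal I$ have length at most $6r\Delta/l^3$.

On each line, $O(1/\Delta)$ segments cover $S$. Apply Fubini's theorem and sum over the axes, the coordinates and $k\le K$. The bad points of $S$ at level $l$ have measure $O(l^{-2})$. By the Borel–Cantelli lemma, almost every $\theta\in S$ is bad at only finitely many levels.

For such $\theta$, take a large $k$ with $e_k>0$, and choose $l$ with $\epsilon/2<e_k\le\epsilon$. Then $k<K$ and $\|x_k-x_K\|\le2\epsilon$. Since $\theta$ is not bad at level $l$,
$$E_k\le\|J_k-J_K\|+E_K\le Cl^{N_0+3}\epsilon^{1-1/r}.$$
This proves part 1 with $N=N_0+4$. ∎

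### D.2 Analytic data

**Lemma D.1.** Let $g$ be holomorphic on $|t|<10$, real on the real axis, and bounded by $1/10$. There is an absolute constant $C$ such that, for all $y>0$,
$$\big|\{t\in[-1,1]:\ |g'(t)|>y\,|g(t)|\log(1/|g(t)|)\}\big|\le C/y.$$

*Proof.* Assume $g\not\equiv0$. Let $t_0$ maximize $|g|$ on $[-1,1]$, and put $\ell=\log(1/|g(t_0)|)>1$. Then $|g/g(t_0)|<\exp\ell$ on $|t-t_0|\le8$. By Jensen's formula, $g$ has at most $\ell/\log2$ zeros $a_j$ in $|t-t_0|\le4$. Under the same bound, Landau's lemma [18, §3.9, Lemma α] states that
$$\Big|\frac{g'(t)}{g(t)}-\sum_j\frac1{t-a_j}\Big|\le C\ell\qquad(|t-t_0|\le2).$$

The zeros are symmetric about the real axis, so the sum is real for real $t$. It equals $\mathrm{p.v.}\int(t-u)^{-1}d\omega(u)$, where $\omega$ has a unit Poisson kernel for each nonreal zero and a unit point mass for each real zero. By the weak-type inequality for the Hilbert transform [19], its modulus exceeds $Y$ on a set of length at most $C\omega(\mathbb R)/Y$.

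For $y$ above an absolute constant, it follows that $|g'/g|>y\ell$ on a subset of $[-1,1]$ of length at most $C/y$. Since $\ell\le\log(1/|g|)$ on $[-1,1]$, the lemma follows. For smaller $y$ it is trivial. ∎

*Proof of part 2.* With $\tilde z^\star=\lim\tilde z_k$ from Lemma B.1, define
$$g_k=X((2\Pi-I)\tilde z_{k-1},\theta)-X((2\Pi-I)\tilde z^\star,\theta).$$
Each point of $O$ has a complex polydisc on which $g_k$ is holomorphic for large $k$ and tends uniformly to zero. On $S$ we have $g_k=x_k-x^\star$, and $\partial_\theta g_k=J_k-J^\star$ almost everywhere.

Take a real cube of one tenth of the radius. Apply Lemma D.1, after rescaling, to each coordinate of $g_k$ on each line parallel to an axis. Since $u\log(1/u)$ increases on $[0,1/10]$, Fubini's theorem shows that
$$\{\theta\in S:\ E_k>\psi(k)e_k\log(1/e_k)\}$$
meets the cube in measure $O(1/\psi(k))$. The Borel–Cantelli lemma and a countable covering prove the bound.

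For the last assertion, take $\psi(k)=k^{1+\varepsilon/2}$ with $\varepsilon$ rational, and note that $k=O(\log(1/e_k))$ by (14). ∎

## E Details of the explicit layers

### E.1 Proof of Proposition 5.1

Here $x^\star=0$ and $J^\star=0$. Put $p_k=1-s_k$. As long as $\nu_k=0$ and the new slack is positive, (3) reads
$$x_{k+1}=p_k\cos\theta-\lambda_k\sin\theta,\qquad p_{k+1}=x_{k+1}\cos\theta,\qquad \lambda_{k+1}=\lambda_k+x_{k+1}\sin\theta.$$
Thus $p_k+i\lambda_k=\cos^k\theta\,\exp(ik\theta)$. In particular $p_k<1$ for $k\ge1$, so these formulas hold for all $k$ by induction. Therefore
$$x_k=\cos^{k-1}\theta\,\cos k\theta,\qquad J_k=-\cos^{k-2}\theta\,\big(k\sin((k+1)\theta)-\sin\theta\cos k\theta\big).$$
Part 1 follows from $e_k+e_{k-1}\le2\cos^{k-2}\theta$ and $\limsup_k|\sin k\theta|>0$.

For part 2, the Borel–Cantelli lemma gives $|\cos k\theta|\ge k^{-2}$ eventually, for almost every $\theta$. Hence $\log(1/e_k)\le C(\theta)k$. Also,
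$$J_k/x_k=-(k-1)\tan\theta-k\tan k\theta.$$

The inhomogeneous Khintchine theorem [20] states the following. If $\epsilon_k>0$ is nonincreasing with divergent sum and $y\in\mathbb R$, then for almost every $\alpha$, $\operatorname{dist}(k\alpha-y,\mathbb Z)<\epsilon_k$ infinitely often. Take $\alpha=\theta/\pi$ and $y=1/2$. For almost every $\theta$ and every integer $t\ge1$, we get $|\cos k\theta|\le1/(t\psi(k))$ infinitely often. At these indices,
$$E_k/e_k\ge k\big(t\psi(k)-1-\tan\theta\big).$$
Letting $t\to\infty$ proves the first limit. The choice $\psi(k)=k$ proves the second. ∎

### E.2 Proof of Proposition 5.2

We take $\nabla_xf=x+g(x;\theta)$ with $g$ small. Again $x^\star=0$ and $J^\star=0$. While the iterates stay below $1$, we have $\nu_k=0$, $s_k=1-x_k$ and $\lambda_k=\sum_{i\le k}x_i$. Thus (3) is equivalent to
$$3x_1+g(x_1)=1,\qquad 3x_k+g(x_k)+\sum_{1\le i\le k-2}x_i=0\quad(k\ge2). \tag{17}$$
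For $g=0$, the solution satisfies
$$(\bar x_1,\dots,\bar x_6)=\big(\tfrac13,\,0,\,-\tfrac19,\,-\tfrac19,\,-\tfrac2{27},\,-\tfrac1{27}\big),\qquad \bar x_{k+6}=-\bar x_k/27.$$
Extend it to $k\in\mathbb Z$ by the last rule. We will replace its exact zeros by small, rapidly oscillating functions of $\theta$.

The values $\bar x_6$, $\bar x_7$ and $\bar x_9=\bar x_{10}$ occur at no other index, and the sequence accumulates only at $0$. Choose $\chi\in C_c^\infty(\mathbb R\setminus\{0\})$ equal to $-27$, $15$ and $-1$ near these three values, respectively, and equal to zero near every other $\bar x_k$. There is $\epsilon_0\in(0,1/2)$ such that
$$\chi(\bar x_k(1+t))=\chi(\bar x_k)\qquad(k\in\mathbb Z,\ |t|\le\epsilon_0). \tag{18}$$
Put $\omega_j=729^{j^2}$ and $n_j=r(j^2+j)$, and define
$$\eta_j(\theta)=\tfrac2{81}\,729^{-n_j}(1+\epsilon_0\sin\omega_j\theta),\qquad g(x;\theta)=\sum_{j\ge j_0}\eta_j(\theta)\,\chi((-27)^jx).$$
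The $j$-th term has $C^r$ norm $O(27^{-rj})$. For large $j_0$, the objective therefore has the required smoothness, and $\nabla_x^2f\ge1/2$.

We claim that $x_k=\bar x_k+\delta_k$, where
$$(\delta_{6j+6},\delta_{6j+7},\delta_{6j+8},\delta_{6j+9})=(9,-5,-3,-1)\,\eta_j\qquad(j\ge j_0)$$
and all other $\delta_k$ vanish. First we check that $g(\bar x_k+\delta_k)=g(\bar x_k)$.

- If $\bar x_k\ne0$, this follows from (18), since $|\delta_k/\bar x_k|\le\epsilon_0$ for large $j_0$.
- If $k=6j+8$ with $j\ge j_0$, then $\bar x_k=0$ and $\delta_k=\bar x_{5+12n_j}(1+\epsilon_0\sin\omega_j\theta)$. Every term of $g$ vanishes there, again by (18).

At the indices $6j+6,\dots,6j+11$, the values of $g$ are thus $(-27,15,0,-1,-1,0)\eta_j$. At the same indices, the sums $\sum_{i\le k-2}\delta_i$ are $(0,0,9,4,1,0)\eta_j$. Adding $3\delta_k$ to these two vectors gives zero, so (17) holds. Uniqueness of the primal step proves the claim.

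At $k=6j+8$ we now have $x_k=-3\eta_j$. Hence
$$e_k\asymp729^{-n_j},\qquad E_k/e_k\asymp\omega_j|\cos\omega_j\theta|.$$
By the Borel–Cantelli lemma, $|\cos\omega_j\theta|\ge j^{-2}$ eventually, for almost every $\theta$. Along these indices, $E_k=e_k^{1-1/r+o(1)}$, which proves the first statement.

For the second, take $n_j=j^3$. The series for $g$ then converges in every $C^r$ norm, and the same computation applies. Along $k=6j+8$, we have $\log(1/e_k)\asymp j^3$, while $E_k/e_k$ is at least a constant times $729^{j^2}/j^2$. This exceeds every power of $\log(1/e_k)$. ∎
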